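\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rloc}{R^{\mathrm{loc}}}
\newcommand{\Rdet}{R^{\mathrm{det}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Localizing a Block of Activation by Compressive Trisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to locate a weakly activated contiguous block in a large
matrix from a few noisy, adaptively chosen linear measurements.
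Balakrishnan, Kolar, Rinaldo and Singh determined the signal strength
that this requires, up to a logarithmic factor, by analyzing a procedure
with several stages. We prove their guarantee in about a page by
repeating a single step: compare the first third of the candidate
positions with the last third, and discard the loser. The proof uses
only geometric series and the Gaussian tail bound. It needs no more
measurements than theirs and removes the logarithmic factor. We also
give short proofs of the matching lower bound and of the rates for
detection and passive localization.
\end{abstract}

\section{Introduction}

A linear measurement can pool many weak entries of a signal into one
observation. If the active entries are adjacent, and each measurement
can be aimed using the earlier ones, pooling lets us recover the support
of very weak signals. \citet{bkrs}, henceforth BKRS, made this precise
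for a $k_1\times k_2$ block of height $\mu$ in an $n_1\times n_2$
matrix, observed through $m$ measurements of unit energy with noise
level $\sigma$. Their main result is that adaptive measurements locate
the block exactly once $m\ge 3\log(n_1n_2)$ and the signal-to-noise
ratio (SNR) $\mu/\sigma$ is of order $\rho/\sqrt m$, where
\begin{equation}\label{eq:rho}
\rho=\max\left(\frac{\sqrt{n_1n_2}}{k_1k_2},\
\frac{1}{\sqrt{\min(k_1,k_2)}}\right),
\end{equation}
and that no procedure succeeds at a smaller order. Their upper bound
carries an extra factor $\sqrt{\log\max(k_1,k_2)}$.

The original proof handles the two terms of $\rho$ by different
algorithms. It builds four shifted partitions of the matrix, runs
compressive binary search on each, and merges the four outputs. It then
scans for one active column, finds the edge of the block by a
thresholded binary search over single columns, and repeats these last
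two stages for the rows. Each stage has its own budget and error
analysis.

{\bf Summary of our contributions.} We replace all of these stages by
one loop (Algorithm~\ref{alg}). Let $U$ be the union of the blocks in
the first third of the remaining positions, and $V$ the union of those
in the last third. We measure along $\one_U-\one_V$, and the sign of the
result tells us which third to discard. A block in the middle third
survives either outcome, so no shifted partitions are needed. When few
positions remain, the overlap of $U$ and $V$ cancels and the same
measurement concentrates on the edges of the block, so no refinement
stage is needed. One estimate, Eq.~\eqref{eq:signal}, covers every
round.

The resulting Theorem~\ref{thm:activeub} is the BKRS guarantee without
the logarithmic factor. It makes no divisibility assumptions, and the
algorithm does not need to know $\mu$, $\sigma$ or the target error
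probability.

We also prove the other rates in the BKRS summary of main findings, as
listed in Table~\ref{tab}. For passive localization, factoring a
difference of squares replaces their concentration argument and again
removes a logarithm. The detection bounds and the lower bounds use
standard methods. Two of the lower bounds are too strong as printed in
BKRS. We prove corrected statements with the same rates, and explain the
changes after Theorems~\ref{thm:detlb} and~\ref{thm:activelb}. Their
side result on non-contiguous blocks is not treated here. All
comparisons refer to the arXiv version of their paper.

\begin{table}[t]
\centering
\caption{Order of the critical SNR at a fixed small risk. Here
$n=n_1n_2$, $k=k_1k_2$, $k_1\le k_2<n_2$, and $|\Bcal|$ is the number of
positions of the block. Localization assumes $m\gtrsim\log n$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.7}
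\begin{tabular}{l|c|l}
Task & $\mu/\sigma$ & \\ \hline
Detection, passive or active & $\sqrt{\frac{n}{mk^2}}$ &
Theorems~\ref{thm:detlb} and~\ref{thm:detub}\\
Passive localization &
$\sqrt{\frac nm\max\big(\frac1{k_1},\frac{\log|\Bcal|}{k}\big)}$ &
Theorems~\ref{thm:passivelb} and~\ref{thm:passiveub}\\
Active localization &
$\sqrt{\frac1m\max\big(\frac{n}{k^2},\frac1{k_1}\big)}$ &
Theorems~\ref{thm:activelb} and~\ref{thm:activeub}\\ \hline
\end{tabular}
\end{table}

{\bf Related Work.} Comparing two regions through the sign of a
measurement is the compressive binary search of \citet{cbs}.
\citet{mn} removed a $\log\log n$ factor from its analysis by dividing
the budget so that the error probabilities of the rounds are summable,
and our weights follow their principle. Testing the outer thirds of an
interval against each other is an old device, found in the binary search
estimator of \citet{dl}. Our contribution is to combine these ideas with
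the measurement $\one_U-\one_V$, whose cost varies geometrically both
above and below the scale of the block.

Later work on adaptive sensing of structured supports includes
\citet{kss}, who search a hierarchical partition of a graph, and
\citet{ct}, who treat intervals, stars and submatrices with a search
phase followed by a refinement phase. Their classes of supports are
broader, and their guarantees also contain logarithmic factors. We do
not know of an earlier proof of the rate $\rho/\sqrt m$ without such a
factor.

Our passive upper bound follows the plan of \citet{rad} for sparse
regression: bound a pairwise error given the design, then average with
the $\chi^2$ moment generating function. The divergence calculation for
adaptive designs is that of \citet{acd} and \citet{ac}. The hard
instances, disjoint blocks and slightly shifted blocks, are as in BKRS.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:det}
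and~\ref{sec:passive} cover detection and passive localization, and
Section~\ref{sec:active} contains the main theorem. All proofs are in
the Appendix. The proof of the main theorem comes first there and is
independent of the others.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $n=n_1n_2$, $k=k_1k_2$,
$k_{\min}=\min(k_1,k_2)$ and $k_{\max}=\max(k_1,k_2)$. The indicator
matrix of a set $S$ of entries is $\one_S$. The entrywise inner product
is $\ip{\cdot}{\cdot}$, and $\|\cdot\|$ is its norm. The standard normal
distribution function is $\Phi$. Logarithms are natural unless a base is
shown.

\section{Preliminaries}
\label{sec:prelim}

Let $\Bcal$ be the family of blocks in $[n_1]\times[n_2]$ formed by
$k_1$ consecutive rows and $k_2$ consecutive columns, where $k_1$ and
$k_2$ are known. The \emph{corner} of a block is its top left entry. The
signal is $A=\mu\one_{B^*}$, with $\mu>0$ and $B^*\in\Bcal$ unknown. We
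observe
\[
y_i=\ip{A}{X_i}+\epsilon_i,\qquad i\in[m],
\]
where $\epsilon_i\sim\Ncal(0,\sigma^2)$ is independent of $X_i$ and of
the past. In an \emph{active} scheme, $\|X_i\|\le1$ and $X_i$ is a
possibly randomized function of the earlier data. In a \emph{passive}
scheme, the $X_i$ are drawn in advance and $\EE\|X_i\|^2\le1$. The law
of all the data is $\PP_B$ when $B^*=B$, and $\PP_0$ when $A=0$.

{\bf Detection.} A test $T$ with values in $\{0,1\}$ has risk
$\Rdet(T)=\PP_0[T=1]+\max_{B\in\Bcal}\PP_B[T=0]$.

{\bf Localization.} An estimator $\widehat B$ has risk
$\Rloc(\widehat B)=\max_{B\in\Bcal}\PP_B[\widehat B\ne B]$.

The minimax risks $\Rdet$ and $\Rloc$ are the infima over all procedures
in the measurement model under discussion.

\section{Detection of contiguous blocks}
\label{sec:det}

\subsection{Lower bound}

\begin{theorem}\label{thm:detlb}
Let $0<\alpha<1$. If $\mu\le\sigma(1-\alpha)\sqrt{n/(mk^2)}$, then
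$\Rdet\ge\alpha$ for both active and passive measurements.
\end{theorem}

BKRS state this with $16(n_1-k_1)(n_2-k_2)$ in place of $n$, but the
constant $16$ is too large. Take $k=1$, $\alpha=1/2$ and
$n_1,n_2\to\infty$. At their threshold, the statistic $Z$ defined below
has mean tending to $2$ under the alternative. The test that rejects
when $Z>1$ then has risk tending to $2\Phi(-1)<1/3$.

\subsection{Upper bound}

As in BKRS, let every entry of every $X_i$ equal $n^{-1/2}$. Put
$Z=\sum_iy_i/(\sigma\sqrt m)$, and let $T=1$ exactly when
$Z>\sqrt{2\log(1/\alpha)}$.

\begin{theorem}\label{thm:detub}
Let $0<\alpha<1$. If $\mu\ge\sigma\sqrt{8n\log(1/\alpha)/(mk^2)}$, then
$\Rdet(T)\le\alpha$.
\end{theorem}

\section{Localization from passive measurements}
\label{sec:passive}

Throughout this section the entries of $X_1,\dots,X_m$ are independent
$\Ncal(0,1/n)$ variables.

\subsection{Lower bound}

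By transposing, we may suppose that $k_1\le k_2$. The condition
$k_2<n_2$ below says that the block can be shifted by one column, which
BKRS assume implicitly.

\begin{theorem}\label{thm:passivelb}
Let $k_1\le k_2<n_2$. Then $\Rloc\ge1/4$ whenever
\[
\mu\le\frac\sigma3\sqrt{\frac nm
\max\left(\frac1{k_1},\frac{\log|\Bcal|}{k}\right)}.
\]
\end{theorem}

\subsection{Upper bound}

We keep the least squares estimator of BKRS. With $y=(y_i)_{i\in[m]}$
and $z_B=(\ip{\one_B}{X_i})_{i\in[m]}$, it is a block $\widehat B$ that
minimizes $f(B)=\min_{t\in\mathbb R}\|y-tz_B\|^2$.

\begin{theorem}\label{thm:passiveub}
Let $0<\alpha\le1$. If $m\ge5\log(2|\Bcal|/\alpha)$ and
\[
\mu\ge10\,\sigma\sqrt{\frac nm\max\left(
\frac{\log(2/\alpha)}{k_{\min}},
\frac{\log(2|\Bcal|/\alpha)}{k}\right)},
\]
then $\Rloc(\widehat B)\le\alpha$.
\end{theorem}

Since $|\Bcal|\le(1+\max_j(n_j-k_j))^2$, this gives the passive upper
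bound of BKRS without the factor $\log k_{\max}$ in its first term. The
required number of measurements depends on $\alpha$, as it does in their
proof.

\section{Localization from active measurements}
\label{sec:active}

\subsection{Lower bound}

Each of the two terms of $\rho$ is necessary.

\begin{theorem}\label{thm:activelb}
Let $k_1\le k_2$, $0<\alpha<1$ and $M=\lceil3/(2-2\alpha)\rceil$. Then
$\Rloc\ge\alpha$ in each of the following cases:
\begin{enumerate}
\item[(a)] $|\Bcal|\ge M$ and
$\mu\le\frac1{18}\sigma(1-\alpha)\sqrt{n/(mk^2)}$;
\item[(b)] $n_2-k_2+1\ge M$ and
$\mu\le\frac1{18}\sigma(1-\alpha)\sqrt{1/(mk_1)}$.
\end{enumerate}
In particular, if $k_2<n_2$ and $\mu\le\sigma\rho/(24\sqrt m)$, then
$\Rloc\ge1/4$.
\end{theorem}

The statement in BKRS has larger constants and no condition on the
number of positions. Both points need correction. For a single active
entry in a $1\times2$ matrix, repeating $X=(1,-1)/\sqrt2$ gives risk
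$\Phi(-\mu\sqrt{m/2}/\sigma)$. This is below $1/2$ for every $\mu>0$,
and at their threshold for $\alpha=1/4$ it equals $\Phi(-3/2)<0.07$.

\subsection{Upper bound}

Algorithm~\ref{alg} maintains a rectangle $I_1\times I_2$ of corners. We
call the blocks with these corners the \emph{candidates}, and we write
$\ell_j=|I_j|-1$.

\begin{algorithm}[ht]
\caption{Compressive trisection}
\label{alg}
\smallskip
Start with $I_j=[n_j-k_j+1]$ for $j=1,2$. While more than one candidate
remains:
\begin{enumerate}
\item \emph{Split.} Choose $j$ to maximize $\ell_j/k_j$, taking $j=1$ in
a tie, and put $\ell=\ell_j$. Let $\Lcal$ and $\Rcal$ consist of the
candidates whose corner has its $j$th coordinate among the first,
respectively the last, $\lfloor\ell/3\rfloor+1$ elements of $I_j$.
\item \emph{Measure.} Let $U$ be the union of the blocks in $\Lcal$, and
$V$ the union of those in $\Rcal$. Take $\lceil mw/6\rceil$ measurements
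with the matrix $X$, where
\[
X=\frac{\one_U-\one_V}{\|\one_U-\one_V\|},\qquad
w=\frac1{77}\left(\sqrt{\frac{\ell}{n_j}}+\frac6{\sqrt\ell}\right).
\]
\item \emph{Discard.} If these measurements have a positive sum, discard
$\Rcal$. Otherwise discard $\Lcal$.
\end{enumerate}
Output the remaining candidate $\widehat B$.
\smallskip
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:activeub}
Let $0<\alpha<1$. If $m\ge3\log(n_1n_2)$ and
\[
\mu\ge400\,\sigma\sqrt{\log(e/\alpha)}\,
\max\left(\sqrt{\frac{n_1n_2}{mk_1^2k_2^2}},\
\sqrt{\frac1{m\min(k_1,k_2)}}\right),
\]
then Algorithm~\ref{alg} takes at most $m$ measurements and
$\Rloc(\widehat B)\le\alpha$.
\end{theorem}

To see where the rate comes from, consider a round that cuts the rows,
and count measurements in units of $\sigma^2/\mu^2$. When $\ell$ is much
larger than $k_1$, the regions $U$ and $V$ are disjoint, and a reliable
comparison costs at most about $\ell n_2/k^2$. This cost falls
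geometrically as the search proceeds. When $\ell$ is smaller than $k_1$,
the matrix $X$ is supported on two strips of height about $\ell$, and
the cost is about $1/(k_2\ell)$. This cost rises geometrically. The
total is therefore governed by the first and last rounds in each
direction, which give the two terms of $\rho^2$.

BKRS write the confidence factor as $\log(1/\alpha)$ in their theorem
and obtain $\log(1+4/\alpha)$ in its proof. Our factor $\log(e/\alpha)$
is at most the latter for every $\alpha$, and at most three times the
former for $\alpha\le1/2$. Their theorem leaves the numerical constant
unspecified. We have not optimized ours, which is larger than those
displayed in their appendix. The proof below also applies when $A$
vanishes outside $B^*$ and its entries on $B^*$ are merely at least
$\mu$.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:activeub}}

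Whichever set is discarded, a round replaces $\ell$ by
$\ell-\lfloor\ell/3\rfloor-1\in[0,2\ell/3]$. The sequence of values
$(j,\ell,w)$ is therefore deterministic.

{\bf The budget.} Over the rounds with a given $j$, the values of $\ell$
lie between $1$ and $n_j$, and each is at most $2/3$ of the one before.
Hence both $\sum\sqrt{\ell/n_j}$ and $\sum1/\sqrt\ell$ are at most
$\sum_{i\ge0}(2/3)^{i/2}<5.5$. Adding the two directions gives
\begin{equation}\label{eq:weights}
\sum_{\text{rounds}}w\le\frac{2\cdot(1+6)\cdot5.5}{77}=1.
\end{equation}
Every round discards at least a third of the candidates, so there are at
most $\log_{3/2}n\le2.5\log n\le5m/6$ rounds. A round takes at most
$1+mw/6$ measurements, so the total is at most $5m/6+m/6=m$.

{\bf One round.} Condition on the past. The true block can be discarded
in this round only if it belongs to $\Lcal$ or $\Rcal$. By symmetry,
suppose that $j=1$ and $B^*\in\Lcal$, and put $q=\lfloor\ell/3\rfloor$.

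The set $U$ is a rectangle with $\ell_2+k_2$ columns, and $V$ is $U$
moved down by $\ell-q$ rows. Thus
$0<\|\one_U-\one_V\|^2\le2\ell(\ell_2+k_2)$. The block $B^*$ lies in
$U$, and its first row is at least $\ell-2q\ge\ell/3$ rows above the
first row of $V$. Thus $B^*\notin\Rcal$, and
$\ip{A}{\one_U-\one_V}=\mu|B^*\setminus V|\ge\mu k_2\min(k_1,\ell/3)$.
We obtain
\begin{equation}\label{eq:signal}
\ip AX\ \ge\ \frac{\mu k_2\min(k_1,\ell/3)}{\sqrt{2\ell(\ell_2+k_2)}}
\ \ge\ \frac{\mu}{77\sqrt2\,\rho w}.
\end{equation}
To check the second inequality, note that $77w$ exceeds both
$\sqrt{\ell/n_1}$ and $6/\sqrt\ell$.
\begin{itemize}
\item If $\ell\ge3k_1$, use $\ell_2+k_2\le n_2$. The middle expression
is at least $\frac{\mu}{\sqrt2}\cdot\frac{k}{\sqrt n}\cdot
\sqrt{n_1/\ell}$, and $k/\sqrt n\ge1/\rho$.
\item If $\ell<3k_1$, then $\ell_2<3k_2$ by the choice of $j$. The
middle expression is at least
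$\frac{\mu}{\sqrt2}\cdot\sqrt{k_2}\cdot\frac{\sqrt\ell}{6}$, and
$\sqrt{k_2}\ge1/\rho$.
\end{itemize}

{\bf Summing the errors.} The round takes at least $mw/6$ measurements.
By Eq.~\eqref{eq:signal} and the Gaussian tail bound, their sum is
nonpositive with probability at most
\[
\exp\left(-\frac{mw}{6}\cdot\frac{\ip AX^2}{2\sigma^2}\right)
\le\exp\left(-\frac{m\mu^2}{24\cdot77^2\,\sigma^2\rho^2\,w}\right)
\le\left(\frac\alpha e\right)^{1/w}\le\alpha w.
\]
Here we used $24\cdot77^2<400^2$, then $w\le1$ and $e^{-1/w}\le w$. By
Eq.~\eqref{eq:weights}, the probability that $B^*$ is ever discarded is
at most $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:detlb}}

The matrix contains
$N=\lfloor n_1/k_1\rfloor\lfloor n_2/k_2\rfloor\ge n/(4k)$ disjoint
blocks $B_1,\dots,B_N$. Bessel's inequality gives
$\sum_s\ip{\one_{B_s}}X^2\le k\|X\|^2$ for every $X$. By
Eq.~\eqref{eq:kl},
\begin{equation}\label{eq:disjoint}
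\frac1N\sum_{s=1}^N\KL(\PP_0,\PP_{B_s})
\le\frac{m\mu^2k}{2\sigma^2N}\le\frac{2m\mu^2k^2}{\sigma^2n}.
\end{equation}
So some block $B$ has $\KL(\PP_0,\PP_B)\le2(1-\alpha)^2$. Pinsker's
inequality gives $\PP_0[T=1]+\PP_B[T=0]\ge\alpha$ for every test $T$.
\qed

\subsection{Proof of Theorem~\ref{thm:detub}}

The statistic $Z$ is normal with variance $1$. Its mean is $0$ under
$\PP_0$, and $(\mu k/\sigma)\sqrt{m/n}\ge2\sqrt{2\log(1/\alpha)}$ under
every $\PP_B$. By the Gaussian tail bound, each kind of error has
probability at most $\alpha/2$. \qed

\subsection{Proof of Theorem~\ref{thm:passivelb}}

For the Gaussian design, Eq.~\eqref{eq:kl} shows that the divergence
between signals $A$ and $A'$ is $m\|A-A'\|^2/(2\sigma^2n)$.

If the first term attains the maximum, take two blocks that differ by a
shift of one column. Their divergence is
$m\mu^2k_1/(\sigma^2n)\le1/9$, so Pinsker's inequality gives
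$\Rloc\ge\frac12(1-\sqrt{1/18})>1/4$.

Otherwise $\log|\Bcal|>k_2\ge1$, so $|\Bcal|\ge3$. Every block has
$\KL(\PP_B,\PP_0)\le\frac1{18}\log|\Bcal|$, and Fano's inequality gives
$\Rloc\ge1-\frac1{18}-\frac{\log2}{\log3}>1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:passiveub}}

{\bf One competitor.} Fix $B\ne B^*$. Let $u$ and $v$ be the unit
vectors along $z_{B^*}$ and $z_B$, and let $c=\ip uv$. Almost surely
$|c|<1$. We have
\[
f(B)-f(B^*)=\ip yu^2-\ip yv^2=\ip y{u+v}\,\ip y{u-v},
\]
so $f(B)\le f(B^*)$ forces one of the two factors to be nonpositive.
Given the design, these factors are normal with means
$\mu\|z_{B^*}\|(1\pm c)$ and variances $2\sigma^2(1\pm c)$. Since
$1\pm c\ge(1-c^2)/2$, the Gaussian tail bound gives
\[
\PP_{B^*}[f(B)\le f(B^*)\mid X_1,\dots,X_m]
\le e^{-\mu^2d^2/(8\sigma^2)},
\]
where $d=\|z_{B^*}\|\sqrt{1-c^2}$ is the distance from $z_{B^*}$ to the
line spanned by $z_B$.

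Put $r=|B\cap B^*|/k$. The vector $z_{B^*}-rz_B$ is independent of
$z_B$. Its coordinates are independent centered normals of variance
$\tau^2=k(1-r^2)/n\ge|B^*\setminus B|/n$. Hence
$d^2\sim\tau^2\chi^2_{m-1}$. Averaging over the design, with
$h=(m-1)/2$,
\begin{equation}\label{eq:pair}
\PP_{B^*}[f(B)\le f(B^*)]
\le\left(1+\frac{\mu^2|B^*\setminus B|}{4\sigma^2n}\right)^{-h}.
\end{equation}

{\bf All competitors.} Put $\beta=h\mu^2k_{\min}/(4\sigma^2n)$. The
hypotheses give $m\ge3$, hence $h\ge m/3$, and then
\[
\min(h,k_{\max}\beta)\ge\log_2(2|\Bcal|/\alpha),\qquad
\beta\ge5\log_2(2/\alpha).
\]
At most $8t$ blocks have their corner at $\ell_\infty$ distance $t\ge1$
from the corner of $B^*$, and each of them satisfies
$|B^*\setminus B|\ge\min(k,tk_{\min})$. Since $1+x\ge2^{\min(1,x)}$ for
$x\ge0$, the bound \eqref{eq:pair} for such a block is at most
$2^{-\min(h,\,k_{\max}\beta,\,t\beta)}$. Therefore
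\[
\Rloc(\widehat B)\le|\Bcal|\cdot\frac{\alpha}{2|\Bcal|}
+\sum_{t\ge1}8t\left(\frac{\alpha}{32}\right)^t\le\alpha,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:activelb}}

Take distinct blocks $B_1,\dots,B_L$ and any law $Q$, and let
$K=L^{-1}\sum_s\KL(Q,\PP_{B_s})$. Apply Eq.~\eqref{eq:hellinger} to
$\PP_{B_s}$ and the event $\{\widehat B=B_s\}$, and average over $s$.
These events are disjoint and the square root is concave, so
\[
\sqrt{1-\Rloc(\widehat B)}\le L^{-1/2}+\sqrt K.
\]
It suffices to arrange $L\ge M$ and $K\le2/(49M)$, because then
\[
1-\Rloc(\widehat B)\le\frac{(1+\sqrt2/7)^2}{M}\le\frac3{2M}\le1-\alpha.
\]
In both cases we use $M\le5/(2-2\alpha)$, which gives
$(1-\alpha)/18\le1/(7M)$.

{\bf Case (a).} Let $Q=\PP_0$. If $N\ge M$, take the $N$ disjoint blocks
of Eq.~\eqref{eq:disjoint}, for which $K\le2/(49M^2)$. If $N<M$, then
$n/k<4M$. By Eq.~\eqref{eq:kl}, any $M$ blocks then have
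$K\le m\mu^2k/(2\sigma^2)\le n/(98M^2k)\le2/(49M)$.

{\bf Case (b).} Take $M$ consecutive horizontal shifts of one block, and
let $Q=\PP_{B_1}$. Since $\|\one_{B_s}-\one_{B_1}\|^2\le2Mk_1$,
Eq.~\eqref{eq:kl} gives $K\le m\mu^2Mk_1/\sigma^2\le1/(49M)$.

The last assertion of the theorem is the case $\alpha=1/4$, $M=2$. \qed

\section{Collection of standard facts}

\subsection{Normal and chi-squared variables}

For $t\ge0$, the Gaussian tail bound is $\Phi(-t)\le\frac12e^{-t^2/2}$,
and $\EE\exp(-t\chi^2_\nu)=(1+2t)^{-\nu/2}$.

\subsection{Divergences}

Fix a measurement scheme, and let $P$ and $P'$ be the laws of the data
under signals $A$ and $A'$. The rule that chooses $X_i$ is the same
under both laws, so it cancels from the likelihood ratio. Under $P$, the
log likelihood ratio is therefore
$\sum_i(t_i^2+2t_i\epsilon_i)/(2\sigma^2)$, where $t_i=\ip{A-A'}{X_i}$
is independent of $\epsilon_i$. Taking expectations gives the
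Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
\KL(P,P')=\frac1{2\sigma^2}\sum_{i=1}^m\EE_P\ip{A-A'}{X_i}^2.
\end{equation}

The following inequalities are classical; see \citet[Chapter~2]{tsy}.
Let $P$ and $Q$ have densities $p$ and $q$, and let $E$ be an event.
Pinsker's inequality is $|P(E)-Q(E)|\le\sqrt{\KL(Q,P)/2}$. The Hellinger
distance satisfies $\int(\sqrt p-\sqrt q)^2\le\KL(Q,P)$, so the triangle
inequality in $L^2(E)$ gives
\begin{equation}\label{eq:hellinger}
\sqrt{P(E)}\le\sqrt{Q(E)}+\sqrt{\KL(Q,P)}.
\end{equation}
Fano's inequality states that if $|\Bcal|\ge2$, then for every estimator
$\widehat B$ and every law $Q$,
\[
\Rloc(\widehat B)\ge
1-\frac{\max_{B\in\Bcal}\KL(\PP_B,Q)+\log2}{\log|\Bcal|}.
\]

\end{document}
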